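# Finding Conditional Instruments in Subcubic Time and in Models with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional instrumental variable (IV) identifies a causal effect in a linear model once suitable covariates are held fixed. Van der Zander, Textor and Liśkiewicz showed that such an IV can be found in polynomial time in an acyclic causal diagram, and they left cyclic diagrams open. The best running time obtained since is $O(n(n+m))$ for $n$ nodes and $m$ edges. We improve both the speed and the scope of this result. For every directed graph with latent variables, we find a conditional IV, or establish that there is none, in time $O(2^k\min\{(b+1)(n+m),\,n^{\omega+\delta}\})$. Here $\omega$ is the matrix multiplication exponent, $\delta>0$ is arbitrary, and $b$ is the size of the Markov boundary of the outcome. The parameter $k\le b/2$ counts certain feedback loops and is zero for acyclic and supply-and-demand models. We also prove that unrestricted feedback makes the problem NP-complete. Under the Strong Exponential Time Hypothesis, neither the base 2 nor the exponent 2 on sparse acyclic graphs can be lowered.

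## 1 Introduction

Regressing $Y$ on $X$ does not recover the effect $\gamma$ of $X$ on $Y$ if the two variables have a hidden common cause or influence each other. In a linear model, both difficulties can often be overcome with a *conditional instrument*: a variable $Z$, together with covariates $\mathbf W$, such that $\gamma$ equals the ratio of partial covariances $\sigma_{ZY\cdot\mathbf W}/\sigma_{ZX\cdot\mathbf W}$ [Brito and Pearl, 2002; Pearl, 2009].

For example, Fig. 1A describes a market in which the price $X$ and the demanded quantity $Y$ determine each other. A production cost $Z$ shifts the price, and the season $W$ affects both cost and demand. Holding $W$ fixed turns $Z$ into an instrument.

$$\text{(A)}\qquad Z\to X\rightleftarrows Y,\qquad Z\leftarrow W\to Y,\qquad X\leftrightarrow Y$$

$$\text{(B)}\qquad X\to Y,\qquad X\leftrightarrow Y,\qquad X\leftrightarrow O\leftrightarrow Z,\qquad O\rightleftarrows D\leftrightarrow Y$$

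*Figure 1: Two graphs, given by their edges. The symbol $\leftrightarrow$ denotes a latent common cause and $\rightleftarrows$ a pair of directed edges. (A) Supply and demand. (B) A model with a conditional IV but no ancestral IV.*

How quickly can $Z$ and $\mathbf W$ be read off a diagram? For directed acyclic graphs (DAGs), [van der Zander *et al.*, 2015] proved that it suffices to look for *ancestral* IVs, whose covariates are ancestors of $Y$ or $Z$. They derived an $O(n^2m)$ algorithm and named cyclic models as an open case. Linear-time separator algorithms [van der Zander and Liśkiewicz, 2019] reduce the time to $O(n(n+m))$. The same bound holds for total effects in acyclic mixed graphs [Wienöbst *et al.*, 2025]. These methods examine the candidates $Z$ one at a time, which takes quadratic time on sparse graphs and cubic time on dense ones.

Our main result, Theorem 4.2, is a complete deterministic algorithm for all directed graphs with running time

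$$O\big(2^k\cdot\min\{(b+1)(n+m),\ n^{\omega+\delta}\}\big).$$

It is subcubic on every DAG. It is linear, with or without cycles, whenever the Markov boundary size $b$ is bounded. The factor $2^k$ arises because ancestral IVs no longer suffice in cyclic graphs (Fig. 1B). We identify the $k$ loops responsible for this, and show that loops upstream or downstream of $Y$ are never among them.

We complement the algorithm with lower bounds. Deciding whether a cyclic graph has any conditional IV is NP-complete. The Strong Exponential Time Hypothesis (SETH) excludes time $2^{(1-\delta)k}n^{O(1)}$ in general, and time $O((n+m)^{2-\delta})$ already for DAGs.

Section 2 fixes notation and states the results we import. Section 3 develops the structure of conditional IVs under feedback. Section 4 contains the algorithms and the lower bounds.

## 2 Background

Sets are written in bold, and a singleton is identified with its element. A graph $\mathcal G=(\mathbf V,\mathbf E)$ has $n$ nodes and $m$ edges, and $\mathbf M\subseteq\mathbf V$ is the set of observed nodes. Directed cycles are allowed, but self-loops are not. We also allow bidirected edges. The edge $U\leftrightarrow V$ abbreviates a parentless latent node with children $U$ and $V$, and this node is not counted in $n$.

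$An(\mathbf S)$ and $De(\mathbf S)$ denote the ancestors and descendants of $\mathbf S$, both including $\mathbf S$. A set $\mathbf A$ is *ancestral* if $An(\mathbf A)=\mathbf A$. A *strong component* is a maximal set of nodes that are ancestors of one another.

A *walk* may repeat nodes and edges. An inner occurrence of a node is a *collider* if both of its edges have an arrowhead at it, and a *non-collider* otherwise. A walk is *open given* $\mathbf W$ if its colliders lie in $\mathbf W$ and its non-colliders lie outside $\mathbf W$. Distinct nodes $P,Q\notin\mathbf W$ are *d-connected* given $\mathbf W$ if an open walk joins them, and *d-separated* otherwise. This agrees with the usual definition by paths [Shachter, 1998; Koster, 2002]. Every node of a walk is an ancestor of a collider or of an end node, as one sees by following arrows along the walk.

The *split graph* $\mathcal G^s$ is the undirected graph with two nodes $V,V'$ for each $V\in\mathbf V$ and with the edges

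- $V-V'$ for each node $V$,
- $U-V'$ for each edge $U\to V$,
- $U'-V'$ for each edge $U\leftrightarrow V$.

Thus arrowheads attach to primed nodes and tails to unprimed ones. We write $\mathcal G^s(\mathbf A,\mathbf W)$ for the subgraph induced by $\{V':V\in\mathbf A\}\cup(\mathbf A\setminus\mathbf W)$. The *image* of a walk is obtained by translating its edges and inserting $V-V'$ wherever consecutive edges use different copies of $V$. The next lemma is a linear-size form of the moralization criterion [Lauritzen *et al.*, 1990; Spirtes, 1995].

**Lemma 2.1.** *Let $P,Q\notin\mathbf W$ be distinct and let $\mathbf A=An(P\cup Q\cup\mathbf W)$. The following are equivalent:*

1. *$P$ and $Q$ are d-connected given $\mathbf W$.*
2. *$P$ and $Q$ are connected in $\mathcal G^s(\mathbf A,\mathbf W)$.*
3. *Some walk from $P$ to $Q$ has all colliders in $\mathbf A$ and all non-colliders outside $\mathbf W$.*

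*Proof.* (1)⇒(2). An open walk stays in $\mathbf A$, and its image uses unprimed nodes only at non-colliders and end nodes. Add the edges $P-P'$ and $Q'-Q$ if needed.

(2)⇒(3). Take a connecting path, omit its edges of the form $V-V'$, and translate the others back. At a non-collider $V$ one edge has a tail, so the path visits the unprimed node $V$. Hence $V\notin\mathbf W$.

(3)⇒(1). Suppose that a collider $C$ lies outside $\mathbf W$. Let $\rho$ be a shortest directed path from $C$ to $P\cup Q\cup\mathbf W$. If $\rho$ ends in $\mathbf W$, insert $\rho$ and its reverse at $C$. If it ends in $P$ or $Q$, use it in place of the part of the walk between $C$ and that end. The new walk satisfies (3) and has fewer collider occurrences outside $\mathbf W$. Repeating this step gives an open walk. □

A *linear model* on $\mathcal G$ is a system $\mathbf V=\Lambda\mathbf V+\varepsilon$, where $\Lambda_{VU}=0$ unless $U\to V$, the matrix $I-\Lambda$ is invertible, and the errors are independent with positive variances. Partial covariances are rational functions of the coefficients and error variances. We use $\equiv$ for equality of such functions.

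We import two results. Throughout, $\delta>0$ is an arbitrary constant and $\omega$ is the matrix multiplication exponent. It is known that $\omega<2.372$ [Alman *et al.*, 2025], and a recent preprint gives $\omega\le 9/4$ [OpenAI, 2026].

**Theorem 2.2** [Spirtes, 1995]. *In a cyclic or acyclic graph, $\sigma_{PQ\cdot\mathbf W}\equiv0$ if and only if $\mathbf W$ d-separates $P$ and $Q$.*

**Theorem 2.3** [Nogler *et al.*, 2026, Main Theorem 1]. *Given an undirected graph with $N$ nodes and at most $N$ subsets of its nodes, the connected components of all the induced subgraphs can be computed deterministically in total time $O(N^{\omega+\delta})$.*

## 3 Conditional Instruments under Feedback

Fix an edge $X\to Y$ between observed nodes, with coefficient $\gamma$, and let $\mathcal G_c$ be $\mathcal G$ without this edge. **From now on, kinship, walks and d-separation refer to $\mathcal G_c$ unless stated otherwise.** The descendants of $Y$ are the same in both graphs, and the ancestors of $Y$ in $\mathcal G$ are $An(X\cup Y)$. The variables available as instruments and covariates are

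$$\mathbf R=\mathbf M\setminus(X\cup De(Y)).$$

**Definition 3.1** [Pearl, 2009; van der Zander *et al.*, 2015]. *A set $\mathbf W\subseteq\mathbf R\setminus Z$* instrumentalizes *a node $Z\in\mathbf R$ if*

*(a) $Z$ and $X$ are d-connected given $\mathbf W$, and*

*(b) $Z$ and $Y$ are d-separated given $\mathbf W$.*

*If such a set exists, $Z$ is a* conditional IV. *If it can be chosen among the ancestors of $Y$ and $Z$ in $\mathcal G$, then $Z$ is an* ancestral IV.

This definition was designed for DAGs, so we first check that it remains the right one under feedback. For total effects in acyclic graphs, a corresponding characterization is due to [Henckel *et al.*, 2024].

**Proposition 3.2.** *Let $Z\in\mathbf M\setminus\{X,Y\}$ and $\mathbf W\subseteq\mathbf M\setminus\{X,Y,Z\}$. The following are equivalent:*

1. *$\sigma_{ZX\cdot\mathbf W}\not\equiv0$ and $\sigma_{ZY\cdot\mathbf W}\equiv\gamma\,\sigma_{ZX\cdot\mathbf W}$.*
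2. *$\mathbf W$ instrumentalizes $Z$, and $Y$ lies on no directed cycle of $\mathcal G_c$.*

*Proof.* Both statements imply (b). For the first, set $\gamma=0$ and use Theorem 2.2. So assume (b).

Let $\Lambda_c$ be $\Lambda$ with $\gamma$ replaced by zero. We may restrict attention to the dense set of parameters for which $I-\Lambda_c$ is also invertible. Put $\mathbf V^c=(I-\Lambda_c)^{-1}\varepsilon$, and let $t$ be the column of $(I-\Lambda_c)^{-1}$ indexed by $Y$. Then

$$\mathbf V=\mathbf V^c+\gamma X\,t,\qquad 1-\gamma t_X=\det(I-\Lambda)/\det(I-\Lambda_c)\ne0.$$

For small coefficients, $t_V$ is the total weight of the directed walks from $Y$ to $V$. Hence $t_V\equiv0$ exactly when $V\notin De(Y)$, and $t_Y\equiv1$ exactly when $Y$ lies on no directed cycle of $\mathcal G_c$.

Let $\tilde Z=Z^c-\beta^\top\mathbf W^c$ be the residual of the regression of $Z^c$ on $\mathbf W^c$. Give $Y$ a new parent $U$ with coefficient 1, and transfer half of the variance of $\varepsilon_Y$ to $U$. This preserves the covariances of $\mathbf V^c$. An open walk from $U$ to $Z$ would contain one from $Y$ to $Z$ in $\mathcal G_c$. So (b) and Theorem 2.2 give

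$$0=\mathrm{Cov}(U,\tilde Z)=\mathrm{Var}(U)\,(t_Z-\beta^\top t_{\mathbf W}).$$

Consequently $\tilde Z=Z-\beta^\top\mathbf W$ for every value of $\gamma$. Put

$$s=\mathrm{Cov}(\tilde Z,X)=\mathrm{Cov}(\tilde Z,X^c)/(1-\gamma t_X).$$

By Theorem 2.2, $s\not\equiv0$ is equivalent to (a). Since $\tilde Z$ is uncorrelated with $\mathbf W^c$ and $Y^c$, we have $\mathrm{Cov}(\tilde Z,\mathbf W)=\gamma s\,t_{\mathbf W}$ and $\mathrm{Cov}(\tilde Z,Y)=\gamma s\,t_Y$. Let $\beta_X,\beta_Y$ be the coefficients of the regressions of $X$ and $Y$ on $\mathbf W$. For $Q\in\{X,Y\}$ we have $\sigma_{ZQ\cdot\mathbf W}=\mathrm{Cov}(\tilde Z,Q-\beta_Q^\top\mathbf W)$, and thus

$$\sigma_{ZX\cdot\mathbf W}=s\,(1-\gamma\beta_X^\top t_{\mathbf W}),\qquad \sigma_{ZY\cdot\mathbf W}=\gamma s\,(t_Y-\beta_Y^\top t_{\mathbf W}).$$

Statement 2 gives $s\not\equiv0$, $t_{\mathbf W}\equiv0$ and $t_Y\equiv1$, which proves statement 1.

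Conversely, statement 1 gives $s\not\equiv0$, and hence (a). Cancelling $\gamma s$ and then setting $\gamma=0$ yields $t_Y-\beta_Y^\top t_{\mathbf W}\equiv1$ in the model on $\mathcal G_c$. The left side is the coefficient of $\varepsilon_Y$ in $Y-\beta_Y^\top\mathbf W$. The residual variance of $Y$ given $\mathbf W$ is therefore at least $\mathrm{Var}(\varepsilon_Y)$.

Suppose that some $W\in\mathbf W$ is a descendant of $Y$, and fix coefficients with $t_W\neq0$. Then $Y-(t_Y/t_W)W$ does not involve $\varepsilon_Y$. So the residual variance stays bounded as $\mathrm{Var}(\varepsilon_Y)\to\infty$, a contradiction. Hence $\mathbf W\subseteq\mathbf R$, $t_{\mathbf W}\equiv0$ and $t_Y\equiv1$. Finally $Z\in\mathbf R$, because a directed path from $Y$ to $Z$ would now violate (b). □

The extra condition on $Y$ does not depend on $Z$ or $\mathbf W$, and can be checked once in linear time. It holds in both graphs of Fig. 1. The search problem is thus the one posed by Definition 3.1.

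The reduction to ancestral IVs, however, fails. In Fig. 1B, the set $\{O,D\}$ opens $X\leftrightarrow O\leftrightarrow Z$. It also d-separates $Z$ from $Y$, by a property of two-cycles already observed in [Spirtes, 1995]. So $Z$ is a conditional IV. It is not ancestral, since only the empty set would be allowed, and that set violates (a). Neither $D$ nor $O$ can be separated from $Y$: the first is adjacent to $Y$, and one of the walks $O\leftarrow D\leftrightarrow Y$ and $O\to D\leftrightarrow Y$ is always open.

To describe what replaces ancestral IVs, we treat an instrument and its covariates as a single set. Define

$$cl(\mathbf S)=\mathbf R\cap An(Y\cup\mathbf S),$$

and call $\mathbf T$ *closed* if $cl(\mathbf T)=\mathbf T$. The set $\mathbf R$ and all sets $cl(\mathbf S)$ are closed. For $\mathbf T\subseteq\mathbf R$ and $P\in\{X,Y\}$, the *Markov boundary* of $P$ in $\mathbf T$ is

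$$Bd_P(\mathbf T)=\{Z\in\mathbf T: Z\text{ and }P\text{ are d-connected given }\mathbf T\setminus Z\}.$$

A *solution* is a pair $(Z,\mathbf T)$ with $\mathbf T$ closed and $Z\in Bd_X(\mathbf T)\setminus Bd_Y(\mathbf T)$. In that case $\mathbf T\setminus Z$ instrumentalizes $Z$.

Write $\mathcal H=\mathcal G_c^s$, and let $C_P(\mathbf T)$ be the component of $P$ in $\mathcal H(An(P\cup\mathbf T),\mathbf T)$. Lemma 2.1 gives

$$Bd_P(\mathbf T)=\{Z\in\mathbf T: Z\text{ is adjacent in }\mathcal H\text{ to a node of }C_P(\mathbf T)\}.\tag{1}$$

If $\mathbf T$ is closed, then $\mathcal H(An(Y\cup\mathbf T),\mathbf T)=\mathcal H(An(Y\cup\mathbf T),\mathbf R)$, and this graph grows with $\mathbf T$. Hence

$$Bd_Y(\mathbf T_1)\subseteq Bd_Y(\mathbf T_2)\quad\text{for closed sets }\mathbf T_1\subseteq\mathbf T_2.\tag{2}$$

**Lemma 3.3.** *Let $\mathbf W\subseteq\mathbf R\setminus Z$ d-separate $Z\in\mathbf R$ from $Y$, and let $\mathbf T=cl(Z\cup\mathbf W)$. Let $\pi$ be a walk, possibly of length zero, from $U\in\mathbf T$ to $Z$ that is open given $\mathbf W$.*

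1. *If $U\notin\mathbf W$, then $U\notin Bd_Y(\mathbf T)$.*
2. *If $\pi$ starts with an arrowhead at $U$, then $U'\notin C_Y(\mathbf T)$.*

*Proof.* Let $\mathbf A=An(Y\cup Z\cup\mathbf W)=An(Y\cup\mathbf T)$. By Lemma 2.1, $Y$ and $Z$ lie in different components of $\mathcal H(\mathbf A,\mathbf W)$. Since $\mathbf W\subseteq\mathbf T$, the component of $Y$ contains $C_Y(\mathbf T)$. The walk $\pi$ stays in $\mathbf A$. Its image shows that the component of $Z$ contains $U$ in the first case and $U'$ in the second. This proves claim 2, and claim 1 follows from (1). □

We can now define the two parameters of our running time.

**Definition 3.4 (Critical Loop).** *Let $\mathbf B=Bd_Y(\mathbf R)$ and $b=|\mathbf B|$. A* critical loop *is a strong component of $\mathcal G_c$ that contains at least two nodes of $\mathbf B$ and no node of $An(X\cup Y)$. The number of critical loops is denoted by $k$.*

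Clearly $k\le b/2$. A critical loop contains neither ancestors nor descendants of $Y$ in $\mathcal G$. Fig. 1A has no critical loop, and Fig. 1B has the single critical loop $\{O,D\}$.

**Theorem 3.5.** *A conditional IV exists if and only if there are a node $Z\in\mathbf R$ and a possibly empty union $\mathbf S$ of critical loops such that $(Z,cl(Z\cup\mathbf S))$ is a solution.*

*Proof.* A solution provides a conditional IV. For the converse, we first show that some solution exists. Let $\mathbf W_0$ instrumentalize $Z_0$, put $\mathbf T_0=cl(Z_0\cup\mathbf W_0)$, and take a walk from $X$ to $Z_0$ that is open given $\mathbf W_0$. Let $Z_1$ be its first non-collider in $\mathbf T_0$, or its end node if there is none. Then $Z_1\notin\mathbf W_0$. The part of the walk up to $Z_1$ is open given $\mathbf T_0\setminus Z_1$. Lemma 3.3, applied to the remaining part, gives $Z_1\notin Bd_Y(\mathbf T_0)$. Thus $(Z_1,\mathbf T_0)$ is a solution.

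Now choose a solution $(Z,\mathbf T)$ and a walk $\pi$ from $X$ to $Z$, open given $\mathbf T\setminus Z$, that minimize first $|\mathbf T|$ and then the length of $\pi$. In particular, $Z$ occurs only at the end of $\pi$. Let $\mathbf A=An(Y\cup\mathbf T)$. Being ancestral, $\mathbf A$ is a union of strong components. Call such a component $\mathbf K$ *terminal* if $De(\mathbf K)\cap\mathbf A=\mathbf K$. Every node of $\mathbf A$ is an ancestor of a terminal component. It therefore suffices to prove that each terminal component $\mathbf K$ containing neither $Y$ nor $Z$ is a critical loop.

*The walk has a collider in $\mathbf K$.* The nodes of $\mathbf K$ are ancestors of $Y\cup\mathbf T$, so $\mathbf K$ meets $\mathbf T$. The set $\mathbf A\setminus\mathbf K$ is ancestral and contains $Y$, so $\mathbf T\setminus\mathbf K$ is closed. By (2), $Z\notin Bd_Y(\mathbf T\setminus\mathbf K)$. Minimality of $|\mathbf T|$ now implies that

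$$\text{no walk from }X\text{ to }Z\text{ is open given }\mathbf T\setminus(\mathbf K\cup Z).\tag{3}$$

Hence $\pi$ has a collider in $\mathbf K$. Let $U$ be the last one.

*The component avoids $An(X\cup Y)$.* It contains no ancestor of $Y$, because $Y\in\mathbf A\setminus\mathbf K$. Suppose there were a directed path from $U$ to $X$. Each of its nodes lies in $\mathbf K$ or outside $\mathbf A$. Replacing the part of $\pi$ before $U$ by the reverse of this path gives a walk that contradicts (3).

*The component contains two nodes of $\mathbf B$.* The part of $\pi$ up to the first occurrence of $U$ is open given $\mathbf T\setminus U$ and is shorter than $\pi$. By minimality, $(U,\mathbf T)$ is not a solution, so $U\in Bd_Y(\mathbf T)$. On the other hand, Lemma 3.3 gives $U'\notin C_Y(\mathbf T)$. By (1), $U$ must have a child $V$ with $V'\in C_Y(\mathbf T)$. Then $V\in\mathbf A$, and hence $V\in\mathbf K$.

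Follow a directed path from $V$ back to $U$, and let $U_1$ be its first node in $\mathbf T$. All earlier nodes lie in $\mathbf A\setminus\mathbf T$, so $U_1'\in C_Y(\mathbf T)$. This shows both $U_1\ne U$ and $U_1\in Bd_Y(\mathbf T)$. By (2), $U$ and $U_1$ belong to $\mathbf B\cap\mathbf K$. □

Taking $\mathbf S=\emptyset$ extends Theorem 3.4 of [van der Zander *et al.*, 2015] beyond DAGs.

**Corollary 3.6.** *If $k=0$, a conditional IV exists if and only if an ancestral IV exists. This applies in particular when every directed cycle of $\mathcal G$ consists of ancestors of $Y$ in $\mathcal G$ or of descendants of $Y$.*

## 4 Finding Conditional Instruments

By (1), a closed set $\mathbf T$ can be tested in linear time, for all candidates $Z\in\mathbf T$ at once. We reduce the cost of the search in two ways: we show that few sets need testing, and we test many sets simultaneously.

### 4.1 Test Sets

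The *test sets* are the following sets:

1. $\mathbf R$;
2. $\mathbf R\setminus De(U)$ for $U\in\mathbf B\setminus An(Y)$;
3. $cl(U\cup\mathbf S)$ for $U\in\mathbf B$ and a possibly empty union $\mathbf S$ of critical loops.

There are at most $1+b+2^kb$ of them. All are closed. For the second kind, this holds because $\mathbf V\setminus De(U)$ is ancestral and contains $Y$.

**Lemma 4.1.** *If a conditional IV exists, then there is a solution $(Z^*,\mathbf T^*)$ in which $\mathbf T^*$ is a test set.*

*Proof.* Let $(Z,\mathbf T)$ be a solution as in Theorem 3.5. If $Z\in\mathbf B$, then $\mathbf T$ is a test set of the third kind. So assume $Z\notin\mathbf B$.

Let $\pi$ be a shortest walk from $X$ to $Z$ that is open given $\mathbf T\setminus Z$, and put $\mathbf A=An(Y\cup\mathbf T)$. Call an occurrence on $\pi$ *free* if it is a non-collider in $\mathbf R$. A free occurrence $V$ lies outside $\mathbf T$, and hence outside $\mathbf A$. Following the arrows along $\pi$ away from $V$ cannot lead to a collider or to $Z$, since these lie in $\mathbf A$. So the part of $\pi$ up to $V$ has the form $X\leftarrow\dots\leftarrow V$.

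If no free occurrence lies in $\mathbf B$, put $\mathbf T^*=\mathbf R$. Otherwise, let $U$ be the last free occurrence in $\mathbf B$ and put $\mathbf T^*=\mathbf R\setminus De(U)$. Since $U\notin\mathbf A$, we have $U\notin An(Y)$ and $De(U)\cap\mathbf A=\emptyset$. In both cases, $\mathbf T^*$ is a test set containing $\mathbf T$. Moreover, no free occurrence lies in $\mathbf T^*\cap\mathbf B$, because in the second case all nodes of $\pi$ up to $U$ belong to $De(U)$.

Let $Z^*$ be the first free occurrence in $\mathbf T^*$, or $Z$ if there is none. Then $Z^*\notin\mathbf B$, so (2) gives $Z^*\notin Bd_Y(\mathbf T^*)$. On the part of $\pi$ up to $Z^*$, the non-colliders lie outside $\mathbf T^*$, and the colliders lie in $\mathbf T\setminus Z\subseteq\mathbf T^*\setminus Z^*$. Hence $Z^*\in Bd_X(\mathbf T^*)$. □

### 4.2 Conditional Instruments

The search algorithm runs through the test sets.

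**function** FIND-INSTRUMENT($\mathcal G,X,Y$)
&emsp;Compute $\mathbf R$, $\mathbf B$ and the critical loops
&emsp;**for** each test set $\mathbf T$ **do**
&emsp;&emsp;**if** there is $Z\in Bd_X(\mathbf T)\setminus Bd_Y(\mathbf T)$ **then return** $(Z,\mathbf T\setminus Z)$
&emsp;**return** $\bot$

**Theorem 4.2.** *For every graph $\mathcal G$, cyclic or not,* FIND-INSTRUMENT *returns a node $Z$ and a set that instrumentalizes it if such a pair exists, and $\bot$ otherwise. It can be implemented deterministically in time*

$$O\big(2^k\cdot\min\{(b+1)(n+m),\ n^{\omega+\delta}\}\big).$$

*Proof.* Soundness follows from the definition of the boundaries, and completeness from Lemma 4.1.

The graph $\mathcal H$ has $2n$ nodes and at most $n+m$ edges. By (1), a boundary is computed by a constant number of graph searches. Strong components can also be found in linear time. So the first line takes time $O(n+m)$, as do the construction and the test of each set $\mathbf T$. This proves the first bound.

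For the second bound, compute the reflexive transitive closure of $\mathcal G_c$ by repeated Boolean squaring, in time $O(n^{\omega+\delta})$. Test sets of the first two kinds can be read from this matrix. Divide the test sets into $O(2^k)$ batches of at most $n$ sets, and represent the sets of a batch as the rows of a Boolean matrix. Process each batch as follows.

- Products with the closure matrix give all sets $cl(U\cup\mathbf S)$, and then all sets $An(X\cup\mathbf T)$ and $An(Y\cup\mathbf T)$.
- The graphs $\mathcal H(An(P\cup\mathbf T),\mathbf T)$ for $P\in\{X,Y\}$ are at most $2n$ induced subgraphs of the same undirected graph $\mathcal H$. Theorem 2.3 gives all components $C_P(\mathbf T)$.
- A product with the adjacency matrix of $\mathcal H$ gives the neighbors of these components, and hence the boundaries by (1).

Each step takes time $O(n^{\omega+\delta})$. Since $b$ is known after the first line, we can choose the faster implementation. □

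For DAGs, and for all graphs covered by Corollary 3.6, the running time is thus $O(n^{2.372})$. For every graph it is $O(2^{b/2}(b+1)(n+m))$.

The theorem also covers the total-effect problem of [Wienöbst *et al.*, 2025]. Let $\mathcal G$ be acyclic with $Y$ a descendant of $X$. Let $\mathbf F$ consist of $X$ and all descendants of the nodes other than $X$ on directed paths from $X$ to $Y$. Let $\tilde{\mathcal G}$ be $\mathcal G$ without the first edges of these paths. By Theorem 3.2 of [Henckel *et al.*, 2024], a pair $(\mathbf Z,\mathbf W)$ is valid for the total effect exactly when it avoids $\mathbf F$ and, given $\mathbf W$, the set $\mathbf Z$ is d-connected to $X$ in $\mathcal G$ and d-separated from $Y$ in $\tilde{\mathcal G}$.

One member of $\mathbf Z$ then suffices. No deleted edge ends in an ancestor of $X\cup\mathbf Z\cup\mathbf W$, so the d-connection can also be tested in $\tilde{\mathcal G}$. The proofs of Lemma 3.3, Theorem 3.5, Lemma 4.1 and Theorem 4.2 use nothing about $\mathcal G_c$ and $\mathbf R$ except $X,Y\notin\mathbf R$. They therefore apply to $\tilde{\mathcal G}$ and $\mathbf M\setminus\mathbf F$, with $k=0$.

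### 4.3 Ancestral Instruments

A researcher may wish to choose among several instruments. We can list all ancestral IVs without the factor $2^k$. The set $\mathbf N_Z$ below plays the role of the nearest separator of [van der Zander *et al.*, 2015], and the criterion extends their Theorem 4.3 to cyclic graphs.

**Theorem 4.3.** *For $Z\in\mathbf R$, put $\mathbf N_Z=Bd_Y(cl(Z))$. Then $Z$ is an ancestral IV if and only if $Z\notin\mathbf N_Z$ and $Z$ is d-connected to $X$ given $\mathbf N_Z$. In this case $\mathbf N_Z$ instrumentalizes $Z$. All ancestral IVs of an arbitrary graph, together with these sets, can be listed in time $O(n^{\omega+\delta})$.*

*Proof.* Suppose $Z\notin\mathbf N_Z$. By (1), the component of $Y$ in $\mathcal H(An(Y\cup Z),\mathbf N_Z)$ is $C_Y(cl(Z))$, which does not contain $Z$. Since $\mathbf N_Z\subseteq An(Y\cup Z)$, Lemma 2.1 shows that $\mathbf N_Z$ d-separates $Z$ from $Y$. This proves sufficiency.

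Conversely, let $\mathbf W\subseteq An(X\cup Y\cup Z)$ instrumentalize $Z$, and let $\pi$ be a walk from $X$ to $Z$ that is open given $\mathbf W$. By Lemma 3.3, neither $Z$ nor any non-collider of $\pi$ lies in $Bd_Y(cl(Z\cup\mathbf W))$. By (2), this set contains $\mathbf N_Z$.

Each collider of $\pi$ lies in $An(X\cup Z)$ or in $\mathbf R\cap An(Y)$. In the latter case, take a directed path from the collider to $Y$. By (1), the last node of $\mathbf R$ on this path belongs to $\mathbf N_Z$. All colliders therefore lie in $An(X\cup Z\cup\mathbf N_Z)$, and Lemma 2.1 gives the required d-connection.

The sets $\mathbf N_Z$ are computed in one batch, as in the proof of Theorem 4.2. One further Boolean product gives the sets $An(X\cup Z\cup\mathbf N_Z)$. Lemma 2.1 and Theorem 2.3 then decide all the d-connections. □

### 4.4 Lower Bounds for DAGs

In the Orthogonal Vectors problem, we are given $u_1,\dots,u_p,v_1,\dots,v_p\in\{0,1\}^d$ and ask whether $u_i\cdot v_j=0$ for some $i,j$. SETH implies that for every $\delta>0$ there is a constant $c$ such that instances with $d=c\log p$ cannot be solved in time $O(p^{2-\delta})$ [Williams, 2005].

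**Theorem 4.4.** *Orthogonal Vectors reduces in time $O(pd)$ to deciding whether a DAG with $O(p+d)$ nodes has a conditional IV. Hence, under SETH, this question cannot be decided in time $O((n+m)^{2-\delta})$ for any $\delta>0$.*

*Proof.* Take observed nodes $X$, $Y$, $Z_1,\dots,Z_p$, $P_1,\dots,P_p$ and $Q_1,\dots,Q_d$, with the edges

$$X\to Y,\qquad X\leftrightarrow Y\leftrightarrow P_1\leftrightarrow\dots\leftrightarrow P_p,\qquad P_p\leftrightarrow Z_i\leftrightarrow X\ \text{ for all }i,$$

$$P_j\to Q_l\ \text{ if }v_j[l]=1,\qquad Q_l\to Z_i\ \text{ if }u_i[l]=1.$$

The graph is acyclic, and writing out its bidirected edges adds $O(p)$ latent nodes. The node $P_j$ is an ancestor of $Z_i$ exactly when $u_i\cdot v_j\neq0$.

By Theorem 3.5, we only need to examine the pairs $(U,cl(U))$. If $U$ is some $P_j$ or $Q_l$, then $An(X\cup cl(U))$ contains neither $Y$ nor any $Z_i$. Hence $C_X(cl(U))=\{X,X'\}$ and $Bd_X(cl(U))=\emptyset$.

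Now let $\mathbf T=cl(Z_i)$. The edge $X\leftrightarrow Z_i$ gives $Z_i\in Bd_X(\mathbf T)$. Since $Z_i$ has no children, $Z_i\in Bd_Y(\mathbf T)$ holds exactly when $Z_i'\in C_Y(\mathbf T)$. The only unprimed node of $\mathcal H(An(Y\cup\mathbf T),\mathbf T)$ is $Y$, and $X'$ is absent. The only possible path from $Y$ to $Z_i'$ is therefore $Y-Y'-P_1'-\dots-P_p'-Z_i'$. It is present exactly when every $P_j$ is an ancestor of $Z_i$. So $(Z_i,\mathbf T)$ is a solution exactly when $u_i$ is orthogonal to some $v_j$. □

For $d=p$, the reduction shows that finding an IV in a DAG is at least as hard as detecting a zero in the Boolean product of two matrices of order $\Theta(n)$. For the listing problem, there is also a reduction from triangle detection.

**Proposition 4.5.** *Triangle detection in a graph with $p$ nodes reduces in linear time to listing the ancestral IVs of a DAG with $O(p)$ nodes.*

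*Proof.* Start with $X\to Y$. For each node $v$ of the input graph, add observed nodes $P_v,Q_v,L_v,Z_v$ and the edges $Y\leftrightarrow P_v\leftrightarrow Z_v\leftrightarrow X$. For each ordered pair $(u,v)$ of adjacent nodes, add $P_u\to Q_v$, $Q_u\to L_v$ and $L_u\to Z_v$. Then $P_v\in An(Z_v)$ exactly when $v$ lies in a triangle.

If it does, the walk $Y\leftrightarrow P_v\leftrightarrow Z_v$ and Lemma 2.1 show that no set separates $Z_v$ from $Y$. If it does not, put $\mathbf T=cl(Z_v)$. Then $Z_v'$ is isolated in $\mathcal H(An(Y\cup\mathbf T),\mathbf T)$, so $(Z_v,\mathbf T)$ is a solution. The input is thus triangle-free exactly when every $Z_v$ is an ancestral IV. □

### 4.5 Finding an Instrument is NP-hard in General

In DAGs, it is NP-complete to decide whether a *given* variable is a conditional IV, although *some* conditional IV can be found efficiently [van der Zander *et al.*, 2015]. With feedback, the second task becomes hard too. As in their reduction, we force one family of collider paths to be opened while another stays closed. The new ingredient is the loop of Fig. 1B, which prevents the colliders from serving as instruments themselves.

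In Set Splitting, we are given nonempty sets $F_1,\dots,F_q$ with union $\{1,\dots,k\}$, and we ask for a set $J$ that meets every $F_j$ and contains none of them. The problem is NP-complete [Garey and Johnson, 1979]. Under SETH, it cannot be solved in time $2^{(1-\delta)k}(k+q)^{O(1)}$ for any $\delta>0$ [Cygan *et al.*, 2016].

**Theorem 4.6.** *Deciding whether a graph has a conditional IV relative to $X\to Y$ is NP-complete, even if $X$ and $Y$ lie on no directed cycle. Under SETH, the problem cannot be solved in time $2^{(1-\delta)k}n^{O(1)}$ for any $\delta>0$, where $k$ is the number of critical loops.*

*Proof.* A pair $(Z,\mathbf W)$ can be checked in linear time, so the problem is in NP.

Given a Set Splitting instance, take observed nodes $X,Y,Z$ and, for $1\le i\le k$, the observed nodes

$$\mathbf K_i=\{D_i\}\cup\{O_{j,i},P_{j,i}: i\in F_j\}.$$

Besides $X\to Y$ and $X\leftrightarrow Y$, insert the following edges:

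- $Y\leftrightarrow D_i$, and $D_i\rightleftarrows V$ for every $V\in\mathbf K_i\setminus D_i$;
- $X\leftrightarrow O_{1,i}$, $\ O_{j,i}\leftrightarrow O_{j+1,h}$ and $O_{q,i}\leftrightarrow Z$, for all indices for which the nodes exist;
- $Y\leftrightarrow P_{j,i_1}\leftrightarrow\dots\leftrightarrow P_{j,i_r}\leftrightarrow Z$ for each set $F_j=\{i_1<\dots<i_r\}$.

The closed sets are the unions of sets $\mathbf K_i$, with or without $Z$. If a closed set $\mathbf T$ contains $\mathbf K_i$, then $D_i'\in C_Y(\mathbf T)$. Every node of $\mathbf K_i$ is adjacent to $D_i'$ in $\mathcal H$, so $\mathbf K_i\subseteq Bd_Y(\mathbf T)$. Thus the critical loops are exactly $\mathbf K_1,\dots,\mathbf K_k$, and every solution has the form

$$(Z,\mathbf T_J),\qquad \mathbf T_J=Z\cup\bigcup_{i\in J}\mathbf K_i .$$

No directed edge of $\mathcal G_c$ is incident to $X$, $Y$ or $Z$. So for $Q\in\{X,Y\}$, equation (1) shows that $Z\in Bd_Q(\mathbf T_J)$ exactly when a path of bidirected edges joins $Q$ to $Z$ with all inner nodes in $\mathbf T_J$.

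From $X$, such a path exists exactly when each layer $\{O_{j,i}:i\in F_j\}$ meets $\mathbf T_J$, that is, when $J$ meets every $F_j$. From $Y$, such a path must be one of the $q$ chains, so it exists exactly when $J$ contains some $F_j$. Hence $(Z,\mathbf T_J)$ is a solution if and only if $J$ solves the instance. By Theorem 3.5, a conditional IV exists if and only if such a set $J$ exists. The construction takes polynomial time and preserves $k$. □

## 5 Discussion

We have given a complete search procedure for conditional IVs in linear models with latent variables and arbitrary feedback. On acyclic graphs, it is never asymptotically slower than the $O(n(n+m))$ methods of [van der Zander and Liśkiewicz, 2019; Wienöbst *et al.*, 2025]. It is faster when the graph is dense or the Markov boundary of $Y$ is small. The bound $n^{\omega+\delta}$ relies on the connectivity algorithm of [Nogler *et al.*, 2026], and our contribution there is the reduction to their problem. The bound $(b+1)(n+m)$ uses only ordinary graph searches and is the more suitable one for implementation.

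The question about cyclic models raised by [van der Zander *et al.*, 2015] has a two-part answer. Feedback among the causes or the effects of $Y$, as in supply and demand, leaves their theorem on ancestral IVs intact. Feedback elsewhere can invalidate that theorem and makes the search NP-hard, with an exponential cost confined to the number of critical loops.

Our lower bounds are conditional. For dense DAGs, an exponent below $\omega$ for listing would give the same improvement for triangle detection. For finding a single IV, we have shown this only for detecting a zero in a Boolean product. Finally, completeness here refers to the conditional IV method, and other methods can identify further effects. Whether every effect that has a conditional IV in a cyclic model can be computed in polynomial time by different means remains open.

## References

[Alman *et al.*, 2025] Josh Alman, Ran Duan, Virginia Vassilevska Williams, Yinzhan Xu, Zixuan Xu, and Renfei Zhou. More asymmetry yields faster matrix multiplication. In *Proceedings of SODA*, 2025.

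[Brito and Pearl, 2002] Carlos Brito and Judea Pearl. Generalized instrumental variables. In *Proceedings of UAI*, 2002.

[Cygan *et al.*, 2016] Marek Cygan, Holger Dell, Daniel Lokshtanov, Dániel Marx, Jesper Nederlof, Yoshio Okamoto, Ramamohan Paturi, Saket Saurabh, and Magnus Wahlström. On problems as hard as CNF-SAT. *ACM Transactions on Algorithms*, 12(3), 2016.

[Garey and Johnson, 1979] Michael Garey and David Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[Henckel *et al.*, 2024] Leonard Henckel, Martin Buttenschön, and Marloes H. Maathuis. Graphical tools for selecting conditional instrumental sets. *Biometrika*, 111(3), 2024. Numbering as in arXiv:2208.03697.

[Koster, 2002] Jan T. A. Koster. Marginalizing and conditioning in graphical models. *Bernoulli*, 8(6):817–840, 2002.

[Lauritzen *et al.*, 1990] Steffen L. Lauritzen, A. Philip Dawid, Birgitte N. Larsen, and Hanns-Georg Leimer. Independence properties of directed Markov fields. *Networks*, 20(5):491–505, 1990.

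[Nogler *et al.*, 2026] Jakob Nogler, Agnès Totschnig, and Virginia Vassilevska Williams. Asteroidal triples and friends in (likely necessary) matrix multiplication time. arXiv:2610.22133, 2026.

[OpenAI, 2026] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[Pearl, 2009] Judea Pearl. *Causality*. Cambridge University Press, 2nd edition, 2009.

[Shachter, 1998] Ross D. Shachter. Bayes-Ball: The rational pastime. In *Proceedings of UAI*, 1998.

[Spirtes, 1995] Peter Spirtes. Directed cyclic graphical representations of feedback models. In *Proceedings of UAI*, 1995.

[van der Zander and Liśkiewicz, 2019] Benito van der Zander and Maciej Liśkiewicz. Finding minimal d-separators in linear time and applications. In *Proceedings of UAI*, 2019.

[van der Zander *et al.*, 2015] Benito van der Zander, Johannes Textor, and Maciej Liśkiewicz. Efficiently finding conditional instruments for causal inference. In *Proceedings of IJCAI*, 2015.

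[Wienöbst *et al.*, 2025] Marcel Wienöbst, Sebastian Weichwald, and Leonard Henckel. Linear-time primitives for algorithm development in graphical causal inference. arXiv:2506.15758, 2025.

[Williams, 2005] Ryan Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348(2–3):357–365, 2005.
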